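# SHALLOW STACKS: TRANSFORMERS CAN DO PUSHDOWN UPDATES IN TWO STAGES BUT NOT IN ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer that keeps a stack in its context must find the current snapshot among obsolete ones and rewrite it. A recent construction does this with three attention stages whose weights depend on a bound on the context length. In this paper, we determine the required number of stages exactly. We first construct a two-stage softmax Transformer that is correct, under real arithmetic, for every history length and every stack depth. It has one fixed set of weights, three heads, and no feed-forward network. We then prove that no one-stage Transformer of bounded size performs the update once the stack alphabet has two symbols. This holds with infinite precision, arbitrary positional encodings, a ReLU decoder, and weights chosen separately for each length, and the proof uses only legal traces. Finally, one stage does suffice for unary stacks. The attention depth of the pushdown update is therefore one for a unary alphabet and two for every larger alphabet.

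## 1 INTRODUCTION

Writing intermediate states into the context is a common way to give a Transformer memory, and stacks are a basic test of this method. Anonymous (2026) consider traces that alternate actions with complete stack snapshots. Their Proposition 1 gives a Transformer that generates the next snapshot exactly, under real arithmetic, when all positions lie in $[0,N]$. It uses three attention stages, five heads, squared-position features, a ReLU decoder, and weights that grow with $N$. This leaves open whether one model can serve all lengths, and how many stages are needed.

Work on the related task of copying does not settle either question. The two-layer constructions of Jelassi et al. (2024), Wen et al. (2026), and Guo et al. (2026) are each built for a finite range of lengths. The one-layer impossibility theorem of Wen et al. assumes a shift-invariant positional encoding. Lower bounds that allow arbitrary encodings and infinite precision rely on split VC dimension or on parity-like behavior (Kozachinskiy, 2024; Kozachinskiy et al., 2025; Hsu, 2026). They do not transfer directly to legal stack traces, where each stored symbol is rewritten at addresses determined by all later actions.

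Our construction avoids computing a source address. It encodes the source snapshot and the partial output as geometric series and subtracts them. Their common prefix cancels, and the leading terms of the difference identify the next token.

Our lower bound is geometric. One attention stage compresses the trace into a sum of vectors. We find a stack depth at which the vector carrying the last PUSH argument is small, in every direction, compared with the variation caused by irrelevant symbols. A decoder of bounded algebraic complexity cannot always detect such a vector.

The main results are:

- **Two stages suffice at every length.** One attention-only model performs all legal updates (Theorem 1). On a bounded position domain, two stages also achieve a constant margin with polynomial weights (Proposition 2).
- **One stage is not enough.** For $|\Gamma|\ge2$ stack symbols, no positional encoding, precision, or length-dependent choice of weights makes a one-stage model of bounded size exact (Theorem 4).
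- **The alphabet determines the depth.** Unary stacks can be updated in one stage (Proposition 3), which completes the classification (Corollary 5).

## 2 Updating a stack in two stages

We first fix the task and then give the constructions.

### 2.1 Legal traces and queries

We use the serialization of Anonymous (2026), with no limit on stack depth. Let $\Gamma$ be a finite alphabet, and let the vocabulary $\Sigma$ consist of $\Gamma$, the two brackets, BOS, PUSH, and POP. A *legal trace* has the form

$$\mathrm{BOS}\;[\;]\;a_1\,[S_1]\;a_2\,[S_2]\;\cdots .$$

Each action $a_\tau$ is either the token POP or two tokens PUSH $y$, with $y\in\Gamma$. PUSH appends $y$ on the right of the stack. POP deletes the rightmost symbol if there is one.

A *query* is a prefix $x_0\dots x_q$ of a legal trace whose next token belongs to a snapshot $[S_\tau]$ with $\tau\ge1$, brackets included. A model is *exact* on a query if its greedy prediction is that token. Its *margin* is the gap between the correct logit and the largest other logit. By induction on the output, a model exact on all queries generates every next stack correctly.

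A *stage* is a residual layer of causal multi-head softmax attention. In our constructions, the input features are a constant, the one-hot token vector $e(x_p)$, and the stated functions of the position $p$. Scores are bilinear, values are linear, and heads write to fresh coordinates. There is no normalization layer and no feed-forward network between stages.

### 2.2 A construction for all lengths

The first stage tells every position where the latest opening bracket is. Both heads of the second stage then weight tokens geometrically in their offset from that bracket. One head sees essentially only the partial output. The other also admits a small contribution from the source snapshot. A linear map reads their difference:

$$\text{tokens}\longrightarrow\underbrace{A_1}_{\text{offsets}}\longrightarrow\underbrace{A_2}_{\text{source minus output}}\longrightarrow\text{logits}.$$

**Theorem 1 (Unbounded exact decisions).** *For every finite $\Gamma$, there is a single two-stage Transformer that is exact on every query under real arithmetic. It has one head in the first stage, two heads in the second, width $O(|\Gamma|)$, positional feature $p$, and a linear readout. When it updates a stack of depth $d$, its margin is at least $e^{-c(d+1)}$ for an absolute constant $c$, whatever the length of the history.*

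The proof shows that all softmax leakage is exponentially small in the snapshot length, at a faster rate than the signal (Appendices A.1 and A.2). The signal does decay with $d$. The next result shows that the saving of a stage does not depend on such small signals.

**Proposition 2 (Constant margin).** *For every $N$, a two-stage Transformer with six heads, positional features $p,p^2$, and a ReLU decoder is exact with margin at least $1/4$ on all queries with $q\le N$. Its width and number of decoder neurons are $O(|\Gamma|)$, and its weights are bounded by a polynomial in $N$.*

For a unary alphabet, the model only has to compare two lengths.

**Proposition 3 (Unary stacks).** *For $|\Gamma|=1$, a single one-stage Transformer with four heads, constant width, positional feature $p$, and a linear readout is exact on every query under real arithmetic.*

The proofs are in Appendices A.3 and A.4.

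*Table 1: Exact constructions for the pushdown update.*

| | Alphabet | Stages | Heads | Positions | Decoder | Lengths |
|---|---|---|---|---|---|---|
| Anonymous (2026) | finite | 3 | 5 | $p,p^2$ | ReLU | bounded |
| Theorem 1 | finite | 2 | 3 | $p$ | linear | all |
| Proposition 2 | finite | 2 | 6 | $p,p^2$ | ReLU | bounded |
| Proposition 3 | unary | 1 | 4 | $p$ | linear | all |

## 3 One stage is not enough

The previous section removes one of the three stages. We now show that no further stage can be removed when $|\Gamma|\ge2$, even in a much more permissive architecture.

### 3.1 A general one-stage model

An *$(H,m,B)$-model* has $H$ heads. On input $x_0\dots x_q$, head $h$ returns

$$\frac{\sum_{k\le q}w_h(q,x_q,k,x_k)\,\nu_h(q,x_q,k,x_k)}{\sum_{k\le q}w_h(q,x_q,k,x_k)},\tag{1}$$

where $w_h>0$ and $\nu_h\in\mathbb R^m$ are arbitrary functions. For each $(q,x_q)$, the prediction is a function of the signs, in $\{-,0,+\}$, of finitely many real polynomials in the head outputs. The degrees of these polynomials sum to at most $B$. We take $H,m,B\ge1$.

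Equation 1 covers absolute, relative, and rotary encodings, including encodings applied to values. It also permits different weights at each length.

The decoder condition covers any ReLU network with $U$ neurons, with $B\le2^U(U+|\Sigma|^2)$. To see this, list the affine preactivations and logit differences for every activation pattern. Decoders with LayerNorm or ReLU gating are covered as well. Quantifier elimination over the reals, with the weights as free variables, gives a bound $B$ that depends only on the architecture.

### 3.2 Irrelevant symbols can hide the pushed symbol

**Theorem 4 (One-stage impossibility).** *Let $|\Gamma|\ge2$. For all $H,m,B$, there is an $n_0$ with the following property. For every $n\ge n_0$, every $(H,m,B)$-model makes the same prediction on two queries of length $n$ that require different predictions. The two queries differ only in the argument of the last PUSH, and their stacks have depth at most $\sqrt{n_0}+1$.*

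The proof divides the context into blocks at increasing distances from its end. A maximum-volume argument finds one block whose contribution to attention is dominated by the others. We place the last PUSH in that block. More distant blocks can then be varied through obsolete history, and nearer blocks through cells of the current stack. Changing such a cell also changes its earlier copies, but all those copies lie in the dominated block. An inequality for polynomials on subset sums completes the argument (Appendices A.5 and A.6).

**Corollary 5 (Exact attention depth).** *Consider Transformers with ReLU decoders whose size is bounded independently of $N$. The least number of stages that permits exactness on all queries with $q\le N$, for every $N$, is one if $|\Gamma|=1$ and two if $|\Gamma|\ge2$. The answer is the same whether or not the weights and positional encoding may depend on $N$.*

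This follows from Theorems 1 and 4 and Proposition 3, once zero stages are excluded. A model without attention sees only $(q,x_q)$. There are queries of length 14 ending in `[ ] POP [` and in `[ ] PUSH y [`, and they require different tokens.

### 3.3 Plain copying admits a quantitative bound

Without the constraints of a legal history, a shorter argument gives a better rate. A *copying query* is a proper prefix of $w\#w$ that contains $\#$, where $w$ is a binary string.

**Proposition 6 (One-stage copying).** *An $(H,m,B)$-model that is exact on all copying queries of length at most $n$ satisfies $Hm\log(2HB)=\Omega(\log n)$.*

Thus bounded-size one-layer models cannot copy even when the shift-invariance assumption of Wen et al. (2026) is dropped. Their theorem exhibits failure on much shorter strings for the models it covers. The proof is in Appendix A.7.

## 4 Discussion and conclusion

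Exact pushdown updating needs neither a third attention stage nor a bound on the context length. It needs a second stage precisely when the stack can hold different symbols. Experiments on unary stacks therefore concern a task of strictly smaller attention depth than the general one.

These results concern representation and make no claim about training. Theorem 1 uses an unbounded position feature and a margin that decays with stack depth, so it gives no guarantee in a fixed floating-point format. The threshold $n_0$ from our proof of Theorem 4 is triply exponential in a polynomial of $H,m,B$, and we do not claim that this rate is sharp. The lower bounds do not cover decoders with transcendental activations such as GELU. The optimal number of heads also remains open.

## A CONSTRUCTIONS AND PROOFS

### A.1 Segments and the opening pointer

In A.1, A.2, and A.4, $z\in(0,1/4]$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are independent of $z$, the query, and $\Gamma$. Vector errors are measured in $\ell_1$. We specify a head by unnormalized weights $z^E$. Every exponent $E$ below is bilinear in the query and key features, so $E\ln z$ is an admissible score.

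**Segments.** Let $s_0=1<s_1<\cdots$ be the positions of the opening brackets. Segment $\sigma$ occupies $[s_\sigma,s_{\sigma+1})$. It contains a snapshot of depth $d_\sigma$ and the following action. Its length is $\ell_\sigma=d_\sigma+3+u_\sigma$, where $u_\sigma$ indicates that the action is PUSH.

We treat BOS as segment $-1$ and formally set $s_{-1}=-2$ and $\ell_{-1}=3$. Legality gives

$$\ell_{\sigma-1}\ge d_\sigma+3\ge\ell_\sigma-1\qquad(\sigma\ge0).\tag{2}$$

Let the last position $q$ lie in segment $\tau$, and put $\ell=\ell_{\tau-1}\ge3$. Write $c_1\dots c_d$ for the stack being updated and $u$ for the PUSH indicator of the last action. There are two kinds of query.

- An *opening query* ends with a complete action. Here $d=d_\tau$.
- A *writing query* ends with $[\,y_1\dots y_t$ for some $t\ge0$. Here $\tau\ge1$, $d=d_{\tau-1}$, and $\ell=d+3+u$.

In both cases $d+3\le\ell\le d+4$.

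**Pointer.** For $\lambda\in\{1,20\}$, let $P_\lambda(k)$ be the output at position $k$ of the head with values $i$ and weights

$$z^{-\lambda i-40(k+3)\mathbf 1_{\rm open}(x_i)}.$$

Suppose $k$ lies in segment $\sigma\ge0$, and normalize the weight of key $s_\sigma$ to one. An opening bracket $j$ positions before $s_\sigma$ has weight $z^{\lambda j}$. Any other key has weight at most $z^{20(k+3)}$. Since $k+3\ge\ell_{\sigma-1}$, these other keys move the output by at most

$$(k+1)^2z^{20(k+3)}\le z^{19\ell_{\sigma-1}}.$$

Hence $\hat s_k:=P_{20}(k)$ satisfies

$$|\hat s_k-s_\sigma|\le\sum_{j\ge\ell_{\sigma-1}}jz^{20j}+z^{19\ell_{\sigma-1}}\le3z^{19\ell_{\sigma-1}}.\tag{3}$$

At BOS, $\hat s_0=0$ exactly.

### A.2 Proof of Theorem 1

**The model.** The first stage computes $\hat s_k$. For $\lambda\in\{6,10\}$, the second stage has a head with values $e(x_k)$ and weights

$$z^{\,k-(\lambda+1)\hat s_k+5(1-\mathbf 1_{\rm open}(x_k))+2\lambda\mathbf 1_{\rm BOS}(x_k)}.$$

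Call its output $G_\lambda$, and put $\delta=G_6-G_{10}$. The logits are

$$L_\gamma=\delta_\gamma\ \ (\gamma\in\Gamma),\qquad L_{\rm close}=4z^{-2}\delta_{\rm POP}-\sum_{\gamma\in\Gamma}\delta_\gamma,\qquad L_{\rm open}=(G_{10})_{\rm close}.$$

The remaining logits are zero.

**Removing the history.** For a word $W=W_0W_1\cdots$, define

$$F(W)=\sum_o z^{\,o+5(1-\mathbf 1_{\rm open}(W_o))}e(W_o).$$

Multiply all weights of head $\lambda$ by $z^{\lambda s_\tau}$. If the pointers were exact, the visible part $W$ of segment $\sigma$ would contribute $z^{\lambda(s_\tau-s_\sigma)}F(W)$ to the numerator. This also holds for BOS.

By (3), pointer error multiplies each weight in segment $\sigma\ge0$ by $1+O(z^{18\ell_{\sigma-1}})$. By (2), in the last two segments this factor is $1+O(z^{18(\ell-1)})=1+O(z^{10\ell})$. Older segments have $s_\tau-s_\sigma\ge2\ell-1$. Together they contribute $O(z^{6(2\ell-1)})=O(z^{10\ell})$.

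Let $Y$ be the visible part of segment $\tau$, and let $X$ be segment $\tau-1$. The numerator is therefore

$$F(Y)+z^{\lambda\ell}F(X)+O(z^{10\ell}).$$

Write $\langle v\rangle$ for the sum of the coordinates of $v$. The denominator is the coordinate sum of the numerator, and $\langle F(Y)\rangle=1+O(z^6)$. With $\bar Y=F(Y)/\langle F(Y)\rangle$ and $R=F(X)-F(Y)$, we obtain

$$G_{10}=\bar Y+O(z^{10\ell}),\qquad\delta=z^{6\ell}\frac{R-\langle R\rangle\bar Y}{\langle F(Y)\rangle+z^{6\ell}\langle F(X)\rangle}+O(z^{10\ell}).\tag{4}$$

**Opening queries.** Here $Y$ contains a closing bracket at offset $d+1\le\ell-2$. Thus $L_{\rm open}\ge z^{\ell+3}/2$. Every other logit is $O(z^{6\ell-2})$, so the opening bracket wins.

**Cancellation on writing queries.** The words $X$ and $Y$ agree at all offsets below $f=\min(t,d)+1\le\ell-2$. Hence $\rho=R/z^{f+5}$ is $O(1)$. Put $\kappa=z^{6\ell+f+5}$.

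Since $\ell\ge3$, we have $z^{10\ell}\le\kappa z^5$. Outside the opening-bracket coordinate, $\bar Y=O(z^6)$. On those coordinates, (4) gives

$$\delta/\kappa=\rho+O(z^5).$$

Since $Y$ has no closing bracket, $L_{\rm open}/\kappa=O(z^5)$. All logits divided by $\kappa$ can therefore be computed from $\rho$ with error $O(z^3)$.

**Decoding.** If $t<d-1+u$, the next token is $c_{t+1}$. In this case $\rho=e(c_{t+1})+O(z)$ and $0\le\rho_{\rm POP}\le z^3$. The correct scaled logit is $1+O(z)$, and all others are at most $O(z)$.

The table lists the remaining cases. Its scaled logits have error $O(z^3)$, and unlisted ones are $O(z^3)$.

| Case | $\rho$ | Scaled logits | Winner |
|---|---|---|---|
| POP, $t=d-1$ | $e(c_d)+ze({\rm close})+z^2e({\rm POP})$ | close: $3$; $c_d$: $1$ | close |
| POP, $t=d=0$ | $e({\rm close})+ze({\rm POP})$ | close: $4/z$ | close |
| PUSH $y$, $t=d$ | $e({\rm close})+ze({\rm PUSH})+z^2e(y)$ | $y$: $z^2$; close: $-z^2$ | $y$ |
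| PUSH $y$, $t=d+1$ | $e({\rm close})+ze({\rm PUSH})+(z^2-1)e(y)$ | close: $1-z^2$; $y$: $z^2-1$ | close |

Each winner is correct. For one sufficiently small absolute $z$, every query has margin at least $z^{7\ell+5}/2\ge z^{7d+33}/2$. ∎

### A.3 Proof of Proposition 2

Assume $N\ge10$. If one key's score exceeds all others by at least $1/2$, multiplying the scores by $\beta$ leaves mass at most $(N+1)e^{-\beta/2}$ on the other keys. Apart from the factor $\beta$, all coefficients and values below are polynomially bounded in $N$. Taking $\beta$ to be a large multiple of $\log N$ thus makes the resulting errors smaller than any prescribed inverse power of $N$. We call these errors negligible.

**Offsets.** At position $k$, one head uses scores $\beta(i+(N+2)\mathbf 1_{\rm action}(x_i))$ to select the latest action token. It returns that token's position $a$, the square $a^2$, and its PUSH indicator $u$. A second head similarly returns the position $s(k)$ of the latest opening bracket.

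Put $w=k-1-u$ and $o_k=w-a$. The $j$th symbol of a snapshot has $o_k=j$, and a PUSH argument has $o_k=-1$. At a query, $t:=o_q$ is $-1$ for an opening query and is otherwise the number of symbols written.

**Squared offsets.** A third head has values $i^2/2+\frac12\mathbf 1_{\rm POP}+\frac32\mathbf 1_{\rm PUSH}$ and scores

$$\beta\big(i+\mathbf 1_{\rm close}+(N+2)(\mathbf 1_{\rm close}+\mathbf 1_{\rm action})\big)+N^{-3}\big((k-1)\mathbf 1_{\rm POP}+(k-2)\mathbf 1_{\rm PUSH}\big),$$

with indicators evaluated at $x_i$. If $x_k\in\Gamma$, all but negligible mass falls on keys $a-1$ and $a$. Up to negligible error, the output is

$$(a-1)^2/2+(a+u)\operatorname{sigmoid}(N^{-3}w).$$

We have $|\operatorname{sigmoid}(x)-\frac12-\frac x4|\le|x|^3/48$ and

$$o_k^2=(k-1)^2-u+a^2-2w(a+u).$$

Consequently, at every symbol position, a linear function of the first-stage residual approximates $o_k^2$ within $N^{-2}$.

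**Retrieval.** One second-stage head selects the latest action and reads $s(a)$. This gives the source depth $d=a-s(a)-2$.

For $g\in\{t+1,-1\}$, another head uses scores $\beta\big(2N(2go_k-o_k^2)+k\big)$, with a polynomial penalty excluding keys outside $\Gamma$. If a symbol of offset $g$ exists, the latest one wins by at least $1/2$ before multiplication by $\beta$, including approximation errors. Let $\alpha$ and $\alpha'$ be the token averages of these two heads. They retrieve the source symbol $c_{t+1}$ and the current PUSH argument, respectively, whenever those exist.

**Decoding.** A fixed ReLU network computes $L_{\rm open}=(-t)_+$, $L_{\rm close}=1/2$, and

$$L_\gamma=\min(\alpha_\gamma,\,t+1,\,d-1+u-t)_++\min(\alpha'_\gamma,\,u,\,1-|t-d|)_+ .$$

Other logits are zero. The first term is active exactly when a symbol must be copied, and the second exactly when the argument must be appended. The ideal margin is $1/2$. The decoder is Lipschitz, so negligible errors leave a margin of at least $1/4$. ∎

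### A.4 Proof of Proposition 3

Let $\Gamma=\{A\}$. Two heads compute $P_1(q)$ and $P_{20}(q)$. A third has weights $z^{q-i}$. A fourth has weights $z^{q-i}(1+\chi(x_i))$, where $\chi({\rm POP})=z^{7/2}$, $\chi({\rm PUSH})=z^{3/2}$, and $\chi=0$ otherwise.

Let $\mu$ and $\mu'$ be the means of $q-i$ under the third and fourth heads. They are obtained from the mean positions. Let $\pi$ be the token average under the third head. Set

$$L_{\rm open}=\pi_{\rm POP}+\pi_{\rm PUSH}/z-\tfrac12,\qquad L_{\rm close}=P_{20}(q)-P_1(q),\qquad L_A=\mu'-\mu,$$

with other logits zero. We have $\mu=O(z)$ and

$$L_A=(1+O(z))\sum_i\chi(x_i)z^{q-i}(q-i-\mu).\tag{5}$$

**Opening queries.** Here $L_{\rm open}\ge1/2-z$, while $L_A$ and $L_{\rm close}$ are $O(z)$.

**Writing queries.** Here $L_{\rm open}=-1/2+O(z)$. The opening brackets before $s_\tau$ are at distance $\ell$ from it, and then at distances at least $\ell+3$. The estimates of A.1 give

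$$L_{\rm close}=\ell z^\ell(1+O(z)).$$

The last action token is at distance $j=t+1+u\ge1$ from $q$. Earlier ones are at distances at least $j+3$. By (5),

$$L_A=jz^{j+7/2-2u}(1+O(z)).$$

Put $h=d-1+2u-t$, so that $\ell=j+h+3-2u$. The next token is $A$ exactly when $h\ge1$. Both logits are positive, and

$$L_A/L_{\rm close}=(j/\ell)\,z^{1/2-h}(1+O(z)).$$

If $h\ge1$, then $j/\ell\ge1/(h+4)$, and the ratio exceeds one for small $z$, uniformly in $h$. Otherwise $j\le\ell$ makes the ratio $O(z^{1/2})$. ∎

### A.5 Polynomials on subset sums

The *zonotope* of a list $(a_j)$ of vectors is $\{\sum_j\theta_ja_j:|\theta_j|\le1\}$. The zonotope of the empty list is $\{0\}$.

**Lemma 7 (A small translation goes undetected).** *Let $r,\Delta\ge1$ be integers and let $C\ge1$. Put*

$$Q=(r+1)\Delta,\qquad\Lambda=2^{\Delta+2}C\Delta,\qquad\varepsilon=(4\Lambda)^{-\Delta}/8.$$

*Take $Q$ finite lists in $\mathbb R^r$ whose zonotopes satisfy $K_t\subseteq CK_{t'}$ for $t\le t'$. Suppose $V\in\varepsilon K_t$ for every $t$. Let $\mathcal X$ be a translate of the set of subset sums of the concatenated list. For any polynomials whose degrees sum to at most $\Delta$, there is a point $\xi\in\mathcal X$ such that each polynomial has the same sign at $\xi$ and at $\xi+V$.*

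**A common span.** The spans of the $K_t$ are nested, so some $\Delta$ of them have the same span $W$. Keep only those lists and renumber them $1,\dots,\Delta$. This replaces $\mathcal X$ by a subset lying in one translate $\mathcal W$ of $W$. Moreover $V\in W$.

Polynomials that vanish identically on $\mathcal W$ can be discarded. Let $P$ be the product of the rest. It has degree at most $\Delta$ and is not identically zero on $\mathcal W$. It suffices to find $\xi\in\mathcal X$ such that $P$ has no zero on the segment $[\xi,\xi+V]$.

**Bounding derivatives.** Define $\mu_0=\max_{\mathcal X}|P|$ and, for $1\le s\le\Delta$,

$$\mu_s=\max\{|\partial_{a_1}\cdots\partial_{a_s}P(\xi)|:\xi\in\mathcal X,\ a_t\in K_t\}.$$

Fix $\xi\in\mathcal X$, and let $\alpha_t$ be the subset sum of list $t$ used in a representation of $\xi$. Call $\alpha-\alpha_t$ a *move* for list $t$ if $\alpha$ is a subset sum of that list. Moves lie in $K_t$. Every element of $K_t$ is a difference of two convex combinations of moves.

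For moves $b_1,\dots,b_s$ from the first $s$ lists, Taylor's formula gives

$$\sum_{F\subseteq[s]}(-1)^{s-|F|}P\Big(\xi+\sum_{t\in F}b_t\Big)=\sum_{n_1,\dots,n_s\ge1}\frac{\partial_{b_1}^{n_1}\cdots\partial_{b_s}^{n_s}P(\xi)}{n_1!\cdots n_s!}.$$

All points on the left belong to $\mathcal X$, so the left side has absolute value at most $2^s\mu_0$.

On the right, terms of order above $\Delta$ vanish, and there are at most $\Delta^h$ terms of order $s+h$. Each is bounded by $C^h\mu_{s+h}$, because its $h$ surplus directions belong to $CK_{s+1},\dots,CK_{s+h}$. Isolate the term of order $s$, and pass from moves to arbitrary $a_t\in K_t$ at the cost of a factor $2^s$. This yields

$$\mu_s\le4^\Delta\mu_0+2^\Delta\sum_{h=1}^{\Delta-s}(C\Delta)^h\mu_{s+h}.$$

Since $2^\Delta\sum_{h\ge1}(C\Delta/\Lambda)^h\le1/2$, downward induction gives

$$\mu_s\le2\cdot4^\Delta\Lambda^{\Delta-s}\mu_0\le2(4\Lambda)^\Delta\mu_0.\tag{6}$$

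**A segment without zeros.** If $\mu_0=0$, then (6) makes every derivative of $P$ along $W$ vanish on $\mathcal X$. This forces $P=0$ on $\mathcal W$, a contradiction.

Choose $\xi\in\mathcal X$ with $|P(\xi)|=\mu_0>0$. For $0\le\theta\le1$,

$$|P(\xi+\theta V)-P(\xi)|\le\sum_{s=1}^\Delta\varepsilon^s\mu_s\le4\varepsilon(4\Lambda)^\Delta\mu_0=\mu_0/2.$$

Hence $P$ does not vanish on the segment. ∎

### A.6 Proof of Theorem 4

Call two of the stack symbols $0$ and $1$. Put $r=H(m+1)$, $\Delta=HB$, and $C=3r$. Take $Q$ and $\varepsilon$ from Lemma 7, and set

$$J=\lceil150/\varepsilon\rceil,\qquad M=rQJ+1,\qquad d_1=200,\qquad d_{j+1}=d_j^2+200,\qquad n_0=d_{M+1}.$$

Fix $n\ge n_0$ and an $(H,m,B)$-model. All our queries have length $n$ and end in $0$. We index positions by their *distance* $y$ from the last token.

**An additive summary.** Collect all numerators and denominators in (1) into a vector $\Phi\in\mathbb R^r$. Since the length and last token are fixed,

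$$\Phi=\sum_y\phi_y(\text{token at distance }y)$$

for fixed functions $\phi_y$. Multiply each decoder polynomial of degree $k$ by the $k$th power of the product of the positive denominators. The prediction is then determined by the signs of polynomials in $\Phi$ whose degrees sum to at most $\Delta$. Put $v_y=\phi_y(1)-\phi_y(0)$.

**Blocks.** For $1\le j\le M$, let $I_j=[d_j,d_j^2)$, and let $Z_j$ be the zonotope of $(v_y)_{y\in I_j}$. Let $U_j$ be the finite set of vectors

$$\sum_{y\in E}\eta_y(v_y+v_{y+g}),\tag{7}$$

where $g\in\{2,4\}$, $\eta_y\in\{-1,1\}$, and $E\subseteq[d_j,d_j^2+2)$ has distinct elements at least 50 apart. We use the identity

$$2v_y=(v_y+v_{y+2})+(v_y+v_{y+4})-(v_{y+2}+v_{y+4}).$$

After splitting $I_j$ into residue classes modulo 50, it writes every signed sum $\sum_{y\in I_j}\pm v_y$ as half a sum of 150 elements of $U_j$. Thus

$$Z_j\subseteq75\operatorname{conv}(U_j).\tag{8}$$

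**Finding a dominated block.** Repeat the following step $QJ$ times. Choose a linearly independent family containing at most one vector from each unused $U_j$. Maximize its cardinality and, subject to that, the volume of its parallelepiped. Mark the indices it uses.

Consider a vector in a set $U_j$ that is still unused after this step. Maximal cardinality puts it in the span of the family. Its coefficients have absolute value at most one, since otherwise an exchange would increase the volume. It therefore lies in the zonotope of the family. In particular, the zonotope of any later family is contained in $r$ times that zonotope.

At most $rQJ$ indices are used, so some index $i$ is never used. Group the families into $Q$ bundles of $J$ consecutive families. Number the bundles in reverse order of selection, and let $Y_t$ be the zonotope of bundle $t$. Summing the preceding inclusions over the $J$ families of a bundle, and using (8), gives

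$$Y_t\subseteq rY_{t'}\quad(t\le t'),\qquad Z_i\subseteq\tfrac{75}{J}Y_t\subseteq\tfrac\varepsilon2Y_t.\tag{9}$$

For each used index $j$, let $a_j\in U_j$ be the selected vector, and fix a representation (7) of it.

**The end of the query.** Put $d=d_i$. Each query ends with the following word, started from an empty stack:

$$\mathrm{PUSH}\,c_1\,[c_1]\;\mathrm{PUSH}\,c_2\,[c_1c_2]\cdots\mathrm{PUSH}\,c_d\,[c_1\dots c_d]\;\mathrm{PUSH}\,b\;[\,c_1\dots c_d.\tag{10}$$

The correct next token is $b$. The length of (10) is $d(d+1)/2+5d+3\le d^2$.

The variable $b$ occurs only at distance $d+1\in I_i$. For $0\le y<d$, the last occurrence of the cell $c_{d-y}$ is at distance $y$. All its other occurrences have distances in $I_i$.

**Distant blocks.** For each used $j>i$ and each $y$ in its set $E$, insert an excursion from the empty stack. It pushes $g-2$ zeros, pushes one variable symbol, and pops until the stack is empty. Its length is 8 for $g=2$ and 30 for $g=4$. The variable occurs exactly twice, $g$ positions apart. Place these occurrences at distances $y+g$ and $y$.

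Excursions for the same $j$ are translates by at least 50, and consecutive blocks are 200 apart. Hence every gap between the initial `BOS [ ]`, the excursions, and (10) has length at least 14. Fill the gaps with copies of `POP [ ]` and `PUSH 0 [ 0 ] POP [ ]`. These have lengths 3 and 8, whose nonnegative combinations include every integer at least 14. The result is a legal query for every assignment of the variable symbols.

**Near blocks.** For each used $j<i$ and each $y$ in its set $E$, assign one common variable to the cells $c_{d-y}$ and $c_{d-y-g}$. All these distances lie in $[1,d)$, so the cells exist, and no cell is assigned twice. Set every other cell to zero. In particular, $c_d=0$.

**Independent switches.** Give each used index $j$ a switch. When it is off, the variable associated with $y\in E$ equals $1$ exactly if $\eta_y=-1$. When it is on, the variable equals $1$ exactly if $\eta_y=1$.

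Turning on switch $j$ adds $a_j+w_j$ to $\Phi$. Here $w_j=0$ for $j>i$. For $j<i$, the vector $w_j$ is a signed sum of the $v_y$ over the earlier occurrences of the affected cells. These occurrences lie in $I_i$ and are disjoint for different $j$. Therefore $\sum_j\theta_jw_j\in Z_i$ whenever all $|\theta_j|\le1$.

Let $K_t$ be the zonotope of the vectors $a_j+w_j$ from bundle $t$. By (9),

$$K_t\subseteq Y_t+Z_i\subseteq\tfrac32Y_t,\qquad Y_t\subseteq K_t+Z_i\subseteq K_t+\tfrac12Y_t.$$

Comparing support functions in the second inclusion gives $Y_t\subseteq2K_t$. Hence

$$K_t\subseteq3rK_{t'}\quad(t\le t'),\qquad V:=v_{d+1}\in Z_i\subseteq\varepsilon K_t.$$

**Two confused queries.** With $b=0$, the switch settings produce a translate $\mathcal X$ of the subset sums of the $a_j+w_j$. Changing $b$ to $1$ adds $V$. Lemma 7 gives a setting at which this change preserves all decoder signs. The two queries receive the same prediction, although their correct next tokens are $0$ and $1$.

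Their stacks have depth at most $d_M+1\le\sqrt{n_0}+1$. Finally, $\log\log n_0=O(M)$ and $\log M=O(\Delta^2+\Delta\log r)$, which gives the rate stated in Section 4. ∎

### A.7 Proof of Proposition 6

Keep $r=H(m+1)$ and $\Delta=HB$. For $b\in\{0,1\}^M$, define

$$W_1=0,\qquad W_{i+1}=W_i\,b_i\,0\,W_i.$$

The word $W_{M+1}$ has length $3\cdot2^M-2$ and ends in $0$. Choose the largest $M$ for which this length is at most $n$.

For each $i\le M$, the word begins with $W_ib_i$ and ends with $0W_i$. Replacing the displayed zero of that suffix by $\#$ gives a copying query whose next token is $b_i$. Its additive summary, defined as in A.6, is $\Phi(b)+\psi_i$. Here $\Phi(b)$ is the summary of $W_{M+1}$, and $\psi_i$ does not depend on $b$.

Translate the nonconstant decoder polynomials by $\psi_1,\dots,\psi_M$. This gives at most $M\Delta$ polynomials of degree at most $\Delta$. Their signs at $\Phi(b)$ determine $b$, so they realize at least $2^M$ sign patterns.

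We use Warren's bound in the form given by Goldberg & Jerrum (1995): $s\ge r$ polynomials of degree at most $\Delta$ in $r$ real variables realize at most $(8e\Delta s/r)^r$ patterns in $\{-,0,+\}^s$. Thus either $M\le r$ or $2^{M/r}\le8e\Delta^2M/r$. In both cases $M=O(r\log(2\Delta))$. ∎

## B Related work

**Stack updates and copying.** The task and the selection of the latest marker by a bonus plus a recency score come from Anonymous (2026). Proposition 2 also uses their idea of saving the source boundary at the action.

Jelassi et al. (2024) copy by matching $n$-grams, which requires a non-repetition assumption. Guo et al. (2026) allow arbitrary repetition up to a horizon $N$, using two layers, $O(\log\log N)$ bits of precision, and width $O(\log N/\log\log N)$. Their precision requirement is lower than ours, while Theorem 1 has fixed width and no horizon. Wen et al. (2026) use two rotary layers of parameter norm $\rho$ to copy lengths up to order $\rho^2/\log\rho$.

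Both of these recent papers use offsets from a delimiter, as we do. The one-layer 2D-RoPE model of Wen et al. receives row and column coordinates computed from earlier tokens, so it lies outside (1). The obstruction to unbounded copying in Huang et al. (2025) concerns their restricted Limit Transformers and does not apply to the model of Theorem 1.

**Ingredients of the constructions.** Encoding a stack by a geometric series is classical (Siegelmann & Sontag, 1995). Chiang & Cholak (2022) sharpen attention with length, and Ye et al. (2025) subtract attention maps to cancel noise. Obtaining products from the nearly linear regime of softmax appears in Giannou et al. (2023). The step specific to Theorem 1 is the cancellation of the generated prefix against the source, which replaces address retrieval.

**One-layer lower bounds.** The additive summary of an attention layer underlies the communication bounds of Sanford et al. (2023) and the infinite-precision bounds of Kozachinskiy (2024). Proposition 6 applies the split VC method of Kozachinskiy et al. (2025) to Zimin-type words. Similar words serve as an empirical benchmark in Wen et al. (2026).

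Theorem 4 does not split the positions between two parties. Its maximum-volume step adapts barycentric spanners (Awerbuch & Kleinberg, 2008). The use of many disjoint bases and of mixed differences is familiar from Littlewood–Offord theory (Halász, 1977; Costello et al., 2006; Fox et al., 2021; Kwan & Sauermann, 2023). Lemma 7 provides the form needed here: an entire segment avoids the zero set of a polynomial, with no upper bound on the ratios between the scales of the bases.
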